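\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\biboptions{authoryear}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{frontmatter}

\title{Grenander-type estimation of a gradient in the plane\\ and the Gaussian free field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study regression on a regular design in $[0,1]^d$, where the regression function $\lambda$ is the gradient of a smooth, strongly concave function. The naive estimator $\Lambda_n$ is a least squares primitive of the data, $\widehat\Lambda_n$ is its least concave majorant, and $\widehat\lambda_n=\nabla\widehat\Lambda_n$. Let $d=2$, and let the errors have independent coordinates that either are Gaussian, or have all moments and are averaged over small bins. We prove that $\widehat\lambda_n$ has a limit distribution at interior points, at rate $n^{1/4}$. The role of Brownian motion is taken by a Poisson process directed by the critical multiplicative chaos of the Gaussian free field. The difference $\widehat\Lambda_n-\Lambda_n$ is of larger order than $n^{-1/2}$. We find its limit process and prove a central limit theorem for its $L_p$-norm over the interior, for every $p\geq1$. For $d\geq3$, with homoscedastic Gaussian errors and bins of fixed size, we also obtain the limit distribution. The rate is then $n^{1/(2d)}(\log n)^{1/4}$, which is slower than $n^{1/(d+2)}$.
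\end{abstract}

\end{frontmatter}

\section{Introduction}

A nonincreasing curve $\lambda$ on an interval can be estimated in two steps. One estimates its primitive $\Lambda$ by a cumulative sum $\Lambda_n$, and then differentiates the least concave majorant (LCM) $\widehat\Lambda_n$ of $\Lambda_n$. The recipe goes back to \citet{gren} for densities, and \citet{durot} treats many models at once. It needs no bandwidth. For a strictly decreasing curve the slope converges at rate $n^{1/3}$ to the slope of the LCM of Brownian motion with parabolic drift \citep{rao}.

The effect of the second step is measured by $\widehat\Lambda_n-\Lambda_n$. \citet{kw} showed that this difference is uniformly of smaller order than $n^{-1/2}$. Its local limit and the asymptotic normality of its $L_p$-norm were obtained by \citet{dt} for regression, by \citet{kl06,kl08} for densities, and by \citet{lm} in Durot's general setting. The last paper is our starting point. It combines a Gaussian approximation of $\Lambda_n$ with the fact that the distance to the LCM is unchanged when a linear function is added. The second ingredient is available in every dimension.

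Both steps of the recipe make sense for a vector field that is the gradient of a concave function. This is the notion of monotonicity of optimal transport maps and of demand systems derived from a cost function. It is used for regression by \citet{bao}. A primitive is obtained from noisy slopes by least squares, as in wavefront reconstruction \citep{fried}, and its LCM is a convex hull. We are not aware of any distribution theory for the resulting estimator when $d\geq2$. The multivariate limit theory of \citet{hz} concerns scalar functions that are monotone in each coordinate, and estimators of another kind.

This paper gives such a theory for regression on a regular design, at interior points and under the assumptions of Section~\ref{sec:main}. In the plane the estimator converges at rate $n^{1/4}$ without any choice of bandwidth. This is the rate $n^{1/(d+2)}$ of \citet{stone} for Lipschitz functions. The limit is governed by the critical multiplicative chaos of the Gaussian free field, and the asymptotic regret of the estimated maximizer has a closed form (Theorem~\ref{th:local}). The Kiefer--Wolfowitz equivalence fails, but the $L_p$-distance between $\widehat\Lambda_n$ and $\Lambda_n$ remains asymptotically normal (Theorem~\ref{th:clt}). For $d\geq3$, with Gaussian errors and no smoothing, there is a limit law at a slower rate than $n^{1/(d+2)}$ (Theorem~\ref{th:high}).

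We rely on the extreme value theory of the discrete free field, mainly \citet{bdz}, \citet{bl16,bl18,bl20}, \citet{bgl} and \citet{cch}. Concave majorants of random fields minus a parabola also occur in Burgers turbulence. For weakly dependent fields a Poisson limit like that of Theorem~\ref{th:high} is known there \citep{kida,ams}. Logarithmically correlated processes on the line were analysed with methods of statistical physics by \citet{flr}. We take from \citet{janson} and \citet{pim} the idea of computing a moment of the maximizer by varying the drift, and from \citet{wu} and \citet{evw} the measurement of dependence by resampling.

\section{Main results}
\label{sec:main}

Let $n=(kN)^d$, with $k\geq2$ even, and let $t_1,\ldots,t_n$ be the centres of the cubes of side $n^{-1/d}$ that tile $[0,1]^d$. We observe
\[
Y_i=\lambda(t_i)+\sigma(t_i)\epsilon_i\in\R^d,\qquad \lambda=\nabla\Lambda .
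\]
Let $\mathcal G_n$ be the grid of centres of the cubes of side $1/N$ that tile $[0,1]^d$. Consider an edge $e=(e^-,e^+)$ of this grid that points in the $j$th coordinate direction. The cube of side $1/N$ centred at its midpoint contains $k^d$ design points, and we let $\bar Y_e$ be the mean of the $j$th coordinates of their responses. The naive estimator $\Lambda_n$ is the minimizer of
\[
\sum_e\big(F(e^+)-F(e^-)-\bar Y_e/N\big)^2
\]
over $F:\mathcal G_n\to\R$. It is unique up to an additive constant, which plays no role. For $d=1$ it is a cumulative sum diagram. Let $\widehat\Lambda_n$ be the LCM of $\Lambda_n$, let $\widehat\lambda_n(t)$ be any supergradient of $\widehat\Lambda_n$ at $t$, and let $U_n(a)$ be any maximizer of $\Lambda_n(x)-a\cdot x$ over $\mathcal G_n$. Selections are taken to be measurable.

Until Theorem~\ref{th:high} we take $d=2$ and use the following assumptions.
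\begin{enumerate}
\item[(A1)] $\Lambda$ is three times continuously differentiable on $[0,1]^d$, and $H(t)=-\nabla^2\Lambda(t)$ is positive definite for all $t\in[0,1]^d$.
\item[(A2)] $\sigma$ is positive and Lipschitz, and $k\leq n^{1/4}/\log n$. The coordinates of the $\epsilon_i$ are i.i.d., with mean zero, variance one and a law that does not depend on $n$. Either this law is Gaussian, or all its moments are finite and $k\geq n^\delta$ for some $\delta>0$.
\end{enumerate}
For Gaussian errors one may simply take $k=2$. In all cases the error of $\bar Y_e$ is of order $1/k\gg n^{-1/4}$, so that the rate below is produced by the LCM and not by the bins. Put
\[
K=Nn^{-1/4}=\frac{n^{1/4}}{k},\qquad g=\frac1{2\pi},\qquad \alpha=\frac2{\sqrt g},\qquad
m_K=2\sqrt g\Big(\log K-\frac38\log\log K\Big).
\]
Define $A_n=\sqrt n(\widehat\Lambda_n-\Lambda_n)$ on $\mathcal G_n$, and extend it to be constant on each square of side $1/N$. Let
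\[
\zeta_{nt}(s)=A_n(t+n^{-1/4}s)-\sigma(t)m_K .
\]

Next we describe the limit. Write $C_j=j+[0,1)^2$ for $j\in\Z^2$. A test function is a bounded measurable function with compact support. For a function or random distribution $f$ we write $f(\phi)=\int f\phi$ and $f(C_j)=\int_{C_j}f$. Let $X$ be the Gaussian free field on $\R^2$, normalized by $X(C_0)=0$. Its covariance kernel on test functions of integral zero is $-g\log|s-s'|$.

Let $Z$ be the critical multiplicative chaos of $X$, formally $e^{\alpha X(s)}\dd s$. On an open square $D$ one has $X=X^D+\Phi^D$, where $X^D$ has zero boundary values and $\Phi^D$ is harmonic. There $Z=e^{\alpha\Phi^D}Z^D$, where $Z^D$ is the critical Liouville measure of $X^D$. We scale $Z^D$ so that it is the intensity in Theorem~2.3 of \citet{bgl}, quoted in Section~\ref{sec:proofs}. By the Gibbs--Markov property of $Z^D$ the choice of $D$ is immaterial. Almost surely $Z$ is locally finite and charges every nonempty open set \citep{bl16,bl20}. Given $X$, let
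\[
\eta\ \text{ be a Poisson process on $\R^2\times\R$ with intensity }\ Z(\dd s)\,e^{-\alpha u}\,\dd u .
\]
Define
\[
Q_t(s)=\tfrac12s^\top H(t)s,\qquad \Pi_t=\{(s,\sigma(t)u-Q_t(s)):(s,u)\in\eta\}.
\]
Let $\Gamma_t$ be the LCM of $\Pi_t$, let $V_t$ be the location of the highest point of $\Pi_t$, and let
\[
\zeta_t=\Gamma_t-\big(\sigma(t)X-Q_t\big).
\]
The proofs show that these objects are well defined.

\begin{theo}
\label{th:local}
Let $d=2$, assume (A1)--(A2), and fix $t\in(0,1)^2$.
\begin{enumerate}
\item[(i)] In the topology of locally uniform convergence in $s$,
\[
\sqrt n\big\{\widehat\Lambda_n(t+n^{-1/4}s)-\widehat\Lambda_n(t)-n^{-1/4}\lambda(t)\cdot s\big\}\xrightarrow{d}\Gamma_t(s)-\Gamma_t(0).
\]
Almost surely $\Gamma_t$ is differentiable at zero, $\nabla\Gamma_t(0)$ is nondegenerate, and
\[
n^{1/4}\big(\widehat\lambda_n(t)-\lambda(t)\big)\xrightarrow{d}\nabla\Gamma_t(0),
\]
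with convergence of all moments.
\item[(ii)] We have $n^{1/4}\{U_n(\lambda(t))-t\}\xrightarrow{d}V_t$, with convergence of all moments, and
\[
\p(V_t\in B)=\E\left[\frac{\int_Be^{-\alpha Q_t/\sigma(t)}\,\dd Z}{\int_{\R^2}e^{-\alpha Q_t/\sigma(t)}\,\dd Z}\right],
\qquad
\E\,Q_t(V_t)=\frac{\sigma(t)}{\sqrt{2\pi}} .
\]
\item[(iii)] For any finite number of test functions $\phi$, jointly $\zeta_{nt}(\phi)\xrightarrow{d}\zeta_t(\phi)$. The field $\zeta_t$ is stationary.
\end{enumerate}
\end{theo}

These limits depend neither on $k$ nor on the error distribution. If $\Lambda$ has its maximum at an interior point $t$, then (ii) and a Taylor expansion give
\[
\E\big[\Lambda(t)-\Lambda(U_n(0))\big]\sim\frac{\sigma(t)}{\sqrt{2\pi n}},
\]
whatever the curvature of $\Lambda$.

Here is the plan of the proof. The error $\sqrt n(\Lambda_n-\Lambda)$ is locally close to a discrete free field. A square of side $n^{-1/4}$ contains about $K^2$ grid points. The maximum of the field over these points is near $m_K$ and has fluctuations of order one, which is also the size of the parabolic drift on that square. The LCM therefore sees only the extreme values of the field.

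To express this, let $F_n$ be random functions on locally finite sets $S_n\subset\R^d$, and let $\Pi$ be a random countable subset of $\R^d\times\R$. We write $F_n\rightsquigarrow\Pi$ if
\begin{equation}
\label{eq:maxconv}
\max_{s\in S_n}\chi(s)e^{F_n(s)}\xrightarrow{d}\sup_{(s,y)\in\Pi}\chi(s)e^y,
\end{equation}
jointly for any finite number of continuous $\chi\geq0$ with compact support.

Let $h$ be the discrete Gaussian free field on $\Z^2$ with $h(0)=0$, for which $\Var(h(x)-h(y))$ is the effective resistance between $x$ and $y$. For large real $K$ and $\theta\in\R^2$, put
\[
S_K=K^{-1}\big(\Z^2+(\tfrac12,\tfrac12)-\theta\big),\qquad X_K(s)=h(\lfloor\theta+Ks\rfloor)-\kappa,
\]
where $\kappa$ is chosen so that $X_K(C_0)=0$. For $\theta=Nt$ we write $X_{nt}$ instead of $X_K$. Throughout, $\|\cdot\|_q$ is the $L_q$-norm of a random variable. Statements with $q$ hold for every finite $q\geq1$, with constants that may depend on $q$.

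\begin{lemma}
\label{lem:gff}
The following hold uniformly in $\theta$, as $K\to\infty$.
\begin{enumerate}
\item[(i)] On bounded sets, $\cov(X_K(s),X_K(s'))=-g\log(|s-s'|\vee K^{-1})+O(1)$.
\item[(ii)] $\|\max_{S_K\cap C_j}X_K-m_K\|_q\leq C\sqrt{\log(2+|j|)}$ for all $j\in\Z^2$.
\item[(iii)] $X_K-m_K\rightsquigarrow\eta$ on $S_K$, jointly with $X_K(\phi)\xrightarrow{d}X(\phi)$ for test functions $\phi$.
\end{enumerate}
\end{lemma}

The next lemma replaces the embedding into Brownian motion. For a random constant $c_{nt}$, define
\[
F_{nt}(s)=\sqrt n\big\{\Lambda_n(t+n^{-1/4}s)-n^{-1/4}\lambda(t)\cdot s\big\}-c_{nt},\qquad s\in S_{nt}=n^{1/4}(\mathcal G_n-t).
\]
Fix $c>0$ such that all eigenvalues of $H$ are at least $4c$ on $[0,1]^d$. From now on, bounds that involve $t$ are uniform over compact subsets of the open square.

\begin{lemma}
\label{lem:embed}
Assume (A1)--(A2). One can construct $h$, not depending on $t$, and constants $c_{nt}$, such that on $S_{nt}$
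\[
F_{nt}(s)=\sigma(t)\big(X_{nt}(s)-m_K\big)-Q_t(s)+R_{nt}(s)
\qquad\text{and}\qquad
F_{nt}(s)\leq R'_{nt}-2c|s|^2,
\]
where $\|\max_{|s|\leq\log n}|R_{nt}(s)|\|_q\to0$ and $\|R'_{nt}\|_q=O(\log n)$.
\end{lemma}

To localize the LCM we use one pair of inequalities. For $F$ on a locally finite set $S\subset\R^d$, with LCM $\widehat F$, and for $\Theta\geq1$, consider
\begin{equation}
\label{eq:env}
F(s)\leq\Theta-c|s|^2\quad\text{on }S,\qquad\qquad\widehat F\geq-\Theta\quad\text{on }[-3,3]^d .
\end{equation}

\begin{lemma}
\label{lem:loc}
(i) Under (A1)--(A2), $F_{nt}$ satisfies \eqref{eq:env} with $\Theta=\Theta_{nt}$, where $\|\Theta_{nt}\|_q=O(1)$. The same is true, for a suitable $c$, of $\sigma(X_K-m_K)-Q$ on $S_K$, for any fixed $\sigma>0$ and positive definite quadratic form $Q$.

(ii) Suppose that \eqref{eq:env} holds. Then every maximizer of $F(s)-a\cdot s$ satisfies $c|s|^2\leq2\Theta+|a||s|$. For $s\in[-2,2]^d$ we have $|\widehat F(s)|\leq\Theta$, and every supergradient at $s$ has norm at most $2\Theta$. If $S$ is finite, then $(s,\widehat F(s))$ is a convex combination of points $(s_i,F(s_i))$ with $|s_i|\leq C\Theta$.
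\end{lemma}

We pass from maxima to majorants by conjugation. Put $M_n(a)=\max_s\{F_n(s)-a\cdot s\}$ and $M(a)=\sup_{(s,y)\in\Pi}\{y-a\cdot s\}$. The LCM of $\Pi$ is $\Gamma(s)=\inf_a\{M(a)+a\cdot s\}$.

\begin{lemma}
\label{lem:conv}
Suppose that $F_n\rightsquigarrow\Pi$, that the projection of $\Pi$ on $\R^d$ is almost surely dense, and that $F_n$ satisfies \eqref{eq:env} with $\Theta=\Theta_n=O_p(1)$. Then $M$ and $\Gamma$ are finite, and $(M_n,\widehat F_n)\xrightarrow{d}(M,\Gamma)$ in the locally uniform topology. This holds jointly with any random vector that converges jointly with \eqref{eq:maxconv}.
\end{lemma}

These four lemmas yield Theorem~\ref{th:local}. We now turn to the global distance. Define
\[
\mu(t)=\E\,\Gamma_t(0),\qquad\tau^2(t)=\sum_{j\in\Z^2}\cov\big(\zeta_t(C_0),\zeta_t(C_j)\big).
\]

\begin{theo}
\label{th:clt}
Let $d=2$ and assume (A1)--(A2). Let $w$ be continuous with compact support in $(0,1)^2$, let $p\geq1$, and put $I_n=\int A_n(t)^pw(t)\,\dd t$. For every $t\in(0,1)^2$ the series $\tau^2(t)$ converges absolutely and $\tau^2(t)>0$. Moreover,
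\[
\frac{n^{1/4}}{p\,m_K^{p-1}}\,(I_n-\E I_n)\xrightarrow{d}N\Big(0,\int\sigma^{2p-2}\tau^2w^2\Big),
\]
and
\[
\E I_n=m_K^p\int\sigma^pw+p\,m_K^{p-1}\int\sigma^{p-1}\Big(\mu+\frac{(p-1)\sigma}{4\sqrt{2\pi}}\Big)w+o(m_K^{p-1}).
\]
\end{theo}

For $k=2$, the difference $\widehat\Lambda_n-\Lambda_n$ is thus close to $\sigma\log n/\sqrt{8\pi n}$. Subtracting a constant does not in general restore the Kiefer--Wolfowitz equivalence. Indeed, if $\sigma$ is constant and $\int w=0$, then $\int A_nw\to\int\mu w$ in probability, and $\mu$ depends on the curvature: multiplying $H$ by $\beta$ lowers $\mu$ by $\sigma\sqrt g\log\beta$, see \eqref{eq:scale}. In contrast with dimension one, $p$ enters the limit variance only through a power of $\sigma$. The expansion of $\E I_n$ is not accurate enough to replace the exact centering in the central limit theorem.

For the proof we cut the domain into squares. With $z_j=n^{-1/4}j$, let
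\[
T_{nj}=\int_{C_0}\frac{A_n(z_j+n^{-1/4}s)^p-(\sigma(z_j)m_K)^p}{p\,m_K^{p-1}}\;w(z_j+n^{-1/4}s)\,\dd s .
\]
We put $T_{nj}=0$ if $w$ vanishes on $n^{-1/4}C_j$, which leaves $O(\sqrt n)$ indices. The statistic in Theorem~\ref{th:clt} equals $n^{-1/4}\sum_j(T_{nj}-\E T_{nj})$. Its terms are asymptotically linear in $A_n$.

\begin{lemma}
\label{lem:lin}
Under the assumptions of Theorem~\ref{th:clt}, uniformly over these indices, $\|T_{nj}\|_q=O(1)$ and
\[
\Big\|T_{nj}-w(z_j)\sigma(z_j)^{p-1}\Big\{\zeta_{nz_j}(C_0)+\tfrac14(p-1)\sigma(z_j)\sqrt g\Big\}\Big\|_2\to0 .
\]
\end{lemma}

The one-dimensional proofs use independent increments to show that $A_n$ is mixing. That argument is not available for the free field. Instead, note that resampling the errors in one square changes $\Lambda_n$ by a harmonic dipole field. At distance $r$ this field is of size $1/r$, which is not summable. But its affine part has no effect on $A_n$, and what remains is of size $r^{-3}$.

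\begin{lemma}
\label{lem:dep}
Under the assumptions of Theorem~\ref{th:clt}, there are random variables $T^*_{nj}$ that are functions of independent random vectors $\Xi_l$, $l\in\Z^2$, and that satisfy $\|T^*_{nj}\|_q=O(1)$ and
\[
\|T_{nj}-T^*_{nj}\|_2\leq Cn^{-1/2}\log n,\qquad\|T^*_{nj}-T^{*(l)}_{nj}\|_2\leq C(1+|j-l|)^{-3}.
\]
Here $T^{*(l)}_{nj}$ is obtained by replacing $\Xi_l$ with an independent copy.
\end{lemma}

Finally, let $d\geq3$, and let $g_d$ be $1/(2d)$ times the expected number of visits of simple random walk on $\Z^d$ to its starting point. Let $\Gamma^\circ_t$ be the LCM of the points $(s,u-Q_t(s))$, where $(s,u)$ runs through a Poisson process on $\R^d\times\R$ with intensity $\dd s\,e^{-u}\dd u$.

\begin{theo}
\label{th:high}
Let $d\geq3$ and assume (A1). Suppose that the $\epsilon_i$ are independent $N(0,I_d)$, that $\sigma>0$ is constant, and that $k$ is fixed. Define $r_n>0$ by
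\[
r_n^2=\frac{\sigma}{Nk^{d/2}}\sqrt{\frac{g_d}{\log n}},\qquad\text{so that}\qquad r_n\asymp n^{-1/(2d)}(\log n)^{-1/4}.
\]
Then, for $t\in(0,1)^d$,
\[
\frac{\widehat\lambda_n(t)-\lambda(t)}{r_n}\xrightarrow{d}\nabla\Gamma^\circ_t(0),\qquad
\frac{U_n(\lambda(t))-t}{r_n}\xrightarrow{d}N\big(0,H(t)^{-1}\big),
\]
and $\nabla\Gamma_t^\circ(0)$ is nondegenerate.
\end{theo}

So in this model two is the largest dimension in which the construction attains the rate $n^{1/(d+2)}$ with bins of fixed size. For $d\geq2$ the estimator $\widehat\lambda_n$ is in general not the least squares projection of the data on the gradients of concave functions. We make no claim about that projection.

\section{Proofs}
\label{sec:proofs}

We first collect some facts about the lattice, see Chapters~4 and~6 of \citet{ll}. For $F$ on $\Z^d$ write $\partial F(e)=F(e^+)-F(e^-)$, and let $\partial^*$ be the adjoint of $\partial$. Let $G$ be the Green function, so that $\partial^*\partial G=\delta_0$. For $d=2$ we take $G(0)=0$, and then $G(x)=-g\log|x|+c_0+O(|x|^{-2})$. For $d\geq3$ it vanishes at infinity and $G(0)=g_d$. Its differences of order $r\geq1$ are $O((1+|x|)^{2-d-r})$. We also use the following estimate.
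\begin{enumerate}
\item[(H)] Let $u$ be harmonic on a lattice cube of side $\ell$. On the concentric cube of side $\ell/2$, its differences of order $r\geq0$ are at most $C_r\ell^{-r}$ times the average of $|u|$ over the larger cube.
\end{enumerate}

Identify $\mathcal G_n$ with $B_N=\{0,\ldots,N-1\}^d$. For a function $\xi$ on edges, let $P_N\xi$ be its least squares primitive on $B_N$. Define its primitive $P\xi$ on $\Z^d$ by
\[
P\xi(x)=\sum_e\partial\big[G(\cdot-x)-G\big](e)\,\xi_e ,
\]
where for $d\geq3$ the subtracted term $G$ is omitted. Both primitives satisfy $\partial^*\partial F=\partial^*\xi$ at interior points of $B_N$, so their difference is harmonic there. For both,
\begin{equation}
\label{eq:flow}
F(x)-F(y)=\sum_ei_{xy}(e)\xi_e,\qquad\sum_ei_{xy}(e)^2\leq\begin{cases}C\log N,&d=2,\\ C,&d\geq3,\end{cases}
\end{equation}
for $x,y\in B_N$. This is because $i_{xy}$ is a unit current flow, whose energy is the effective resistance \citep[Chapter~2]{lp}. If the $\gamma_e$ are i.i.d.\ standard normal, then $P\gamma$ is the discrete free field. For independent centred $\xi_e$ and $q\geq2$, the Marcinkiewicz--Zygmund inequality gives
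\begin{equation}
\label{eq:mz}
\Big\|\sum_ea_e\xi_e\Big\|_q\leq C\Big(\sum_ea_e^2\Big)^{1/2}\sup_e\|\xi_e\|_q .
\end{equation}
We write $\osc F=\max_{B_N}F-\min_{B_N}F$.

\begin{proof}[Proof of Lemma~\ref{lem:gff}]
Part (i) follows from the expansion of $G$, since
\[
\cov\big(h(x)-h(y),h(x')-h(y')\big)=G(x-x')-G(x-y')-G(y-x')+G(y-y').
\]

(ii) The same formula gives $\Var X_K(C_j)\leq C\log(2+|j|)$. The increments of $h$ are stationary, so it suffices to treat $j=0$.

Let $D$ be a lattice square of side $\ell\asymp K$. By the Markov property, $h=h^D+\varphi$, where $h^D$ is the free field with zero values outside $D$, and $\varphi$ is harmonic in $D$ with increments independent of $h^D$. Let $\rho(x)$ be the distance from $x$ to $D^c$. The covariance of $h^D$ is $G(x-y)+J(x,y)$, where $-J(x,y)$ is the mean of $G(v-y)$ and $v$ is the exit point from $D$ of a random walk started at $x$. Hence $g\log\rho(y)-C\leq J(x,y)\leq g\log\ell+C$, and
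\begin{equation}
\label{eq:varphi}
\Var(\varphi(x)-\varphi(y))=2J(x,y)-J(x,x)-J(y,y)\leq g\log\frac{\ell}{\rho(x)}+g\log\frac{\ell}{\rho(y)}+C .
\end{equation}
Let $\psi$ be $\varphi$ minus its average over $D$. Then $\Var\psi(x)\leq C+C\log(\ell/\rho(x))$. The average of $h^D$ over $D$ has bounded variance. If $D$ is within distance $O(K)$ of $\theta$, then together with (i) this shows that
\[
X_K=h^D+\psi+\kappa'\quad\text{on }D,
\]
where $\kappa'$ is a centred Gaussian variable with bounded variance.

Let $M^D=\max h^D$. We use three known bounds. First, $\E M^D=m_\ell+O(1)$ \citep{bz}. Second, $\p(|M^D-\E M^D|>y)\leq Ce^{-y/C}$ for $0\leq y\leq(\log\ell)^{2/3}$ \citep[Theorem~1.1]{ding}. Third, for $A\subset D$ and $y\geq0$,
\begin{equation}
\label{eq:bdz}
\p\big(\max_Ah^D\geq m_\ell-y\big)\leq C(|A|/|D|)^{1/2}e^{\alpha y}
\end{equation}
\citep[Lemma~3.8; their field is $2h^D$]{bdz}. For $y>(\log\ell)^{2/3}$, Borell's inequality bounds the probability in the second statement by $2\exp(-y^2/(C\log\ell))$. Consequently,
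\begin{equation}
\label{eq:tail}
\p(|M^D-m_\ell|>y)\leq Ce^{-\sqrt y/C},\qquad y\geq0 .
\end{equation}

For the upper bound in (ii), choose $D$ so that its concentric half contains the sites that correspond to $C_0$. By (H), the maximum of $|\psi|$ over these sites has bounded moments. Now apply \eqref{eq:tail} and $m_\ell=m_K+O(1)$.

For the lower bound, choose $D$ inside the set of these sites, and let $x^*$ maximize $h^D$. The maximum in (ii) is at least $M^D+\psi(x^*)+\kappa'$. Taking $y=r/(4\alpha)$ in \eqref{eq:bdz} and \eqref{eq:tail}, we get
\[
\p\big(\rho(x^*)\leq e^{-r}\ell\big)\leq Ce^{-r/4}+Ce^{-\sqrt r/C}.
\]
So $\log(\ell/\rho(x^*))$ has bounded moments. Since $\psi$ is independent of $x^*$, so has $\psi(x^*)$.

(iii) Take an open square $D$, centred at zero, that contains the closure of $C_0$ and the supports of the finitely many $\chi$ and $\phi$ involved. We may assume $\theta\in[0,1)^2$. Let $D_K$ consist of the $x\in\Z^2$ whose $\ell_\infty$-distance to $\lfloor K\rfloor D^c$ exceeds one.

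In our normalization, Theorem~2.3 of \citet{bgl} says the following. The point process $\sum_{x\in D_K}\delta_{(x/K,\,h^{D_K}(x)-m_K)}$ converges in distribution, vaguely on $\bar D\times(-\infty,\infty]$. Jointly with it, the integrals of the rescaled $h^{D_K}$ against continuous functions vanishing on $\partial D$ converge to those of $X^D$. The limit point process consists of clusters, and all points of a cluster have the same location. Given $X^D$, the highest points of the clusters \citep[see][]{bl18} form a Poisson process with intensity $Z^D(\dd s)e^{-\alpha u}\dd u$.

The variance of the integral of the rescaled $h^{D_K}$ against $\phi$ is at most $C\int\phi^2$. Hence the statement extends to all test functions. Neither the shift by $\theta$ nor the replacement of $\lfloor K\rfloor$ by $K$ affects it.

On $D$ we have $X_K=h^{D_K}+\Phi_K$, after rescaling, where $\Phi_K=\psi_K-h^{D_K}(C_0)$ and $\psi_K$ is $\varphi$ minus its average over $C_0$. The Gaussian field $\psi_K$ is independent of $h^{D_K}$. Its covariances converge locally uniformly in $D$, by the identity in \eqref{eq:varphi}, the expansion of $G$ and the convergence of harmonic measure. It is tight for the locally uniform topology by (H). Therefore $\Phi_K$ converges to $\Phi^D$, jointly with the objects above.

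For $\chi\geq0$ continuous with compact support in $D$, the maximum of $\chi(s)e^{u+\Phi(s)}$ over a point configuration is a continuous function of the configuration and of $\Phi$. In the limit only the highest point of each cluster matters. Adding $\Phi^D(s)$ to the heights turns these points into a Poisson process with intensity $e^{\alpha\Phi^D}Z^D(\dd s)e^{-\alpha u}\dd u$. This is the restriction of $\eta$ to $D\times\R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Write
\[
\sqrt n\,\bar Y_e/N=\sqrt n\,\partial\Lambda(e)+b_e+\xi_e,
\]
where $b_e$ is deterministic and $\xi_e=k^{-1}\sum_i\sigma(t_i)\epsilon_{ij}$ is the sum over the bin of $e$. Bins of parallel edges do not overlap, and other edges use the other coordinate. So the $\xi_e$ are independent. Let $\sigma_e^2=\Var\xi_e$, and put $\xi_e=\sigma_e=0$ for edges outside $B_N$. Up to a constant,
\[
\sqrt n\Lambda_n=\sqrt n\Lambda+P_Nb+P_N\xi .
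\]
For later use, define also
\begin{equation}
\label{eq:star}
\sqrt n\Lambda^*_n=\sqrt n\Lambda+P_Nb+P\xi,\qquad u=P_N\xi-P\xi .
\end{equation}

Each bin is symmetric about the midpoint of its edge, so (A1) gives $|b_e|\leq C\sqrt nN^{-3}$. By \eqref{eq:flow} and the Cauchy--Schwarz inequality,
\[
\osc P_Nb\leq C\sqrt{n\log n}\,N^{-2}=C\sqrt{\log n}\,K^{-2}\to0 .
\]

Let $\gamma_e$ be i.i.d.\ standard normal on all edges of $\Z^2$, with $\xi_e$ the quantile transform of $\gamma_e$, and put $h=P\gamma$. Let $\tilde\gamma_e=\sigma_e\gamma_e$. For Gaussian errors, $\xi=\tilde\gamma$. Otherwise we use the theorem of \citet{sakh}: for $q>2$, a sum of independent centred variables $v_i$ can be coupled with a normal variable of the same variance so that the $q$th absolute moment of the difference is at most $C_q\sum\E|v_i|^q$. The quantile coupling is optimal for every $q$, so $\|\xi_e-\tilde\gamma_e\|_q\leq Ck^{2/q-1}$. By \eqref{eq:flow}, \eqref{eq:mz} and a union bound,
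\[
\|\osc P(\xi-\tilde\gamma)\|_q+\|\osc P_N(\xi-\tilde\gamma)\|_q\leq CN^{2/q}k^{2/q-1}\sqrt{\log n}\leq Cn^{1/q-\delta}\sqrt{\log n}.
\]
This tends to zero for large $q$, and therefore the left side does so for all $q$. The Gaussian fields $P\tilde\gamma$ and $P_N\tilde\gamma$ have increments with variance $O(\log n)$. It follows that
\begin{equation}
\label{eq:osc}
\|\osc P_N\xi\|_q+\|\osc P\xi\|_q+\|\osc u\|_q=O(\log n).
\end{equation}

Let $x_0=\lfloor Nt\rfloor$ and $\varrho=2K\log n$, so that $\varrho/N=2n^{-1/4}\log n$. Consider the window $|x-x_0|\leq\varrho$. By (H) and \eqref{eq:osc}, the oscillation of $u$ over the window has $L_q$-norm $O(N^{-1}\varrho\log n)=o(1)$.

Next, $|\sigma_e-\sigma(t)|\leq C\min\{1,(1+|e-x_0|)/N\}$ for every edge of $\Z^2$. For $x$ in the window and $|e-x_0|\geq4\varrho$, the flow that belongs to $P$ satisfies $|i_{xx_0}(e)|\leq C\varrho|e-x_0|^{-2}$. Using \eqref{eq:flow} for the other edges, we obtain
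\[
\sum_e(\sigma_e-\sigma(t))^2\,i_{xx_0}(e)^2\leq C(\varrho/N)^2\log n .
\]
Hence the oscillation of the Gaussian field $P\tilde\gamma-\sigma(t)h$ over the window also has $L_q$-norm $O(N^{-1}\varrho\log n)$. Finally, for $|s|\leq\log n$,
\[
\sqrt n\big\{\Lambda(t+n^{-1/4}s)-\Lambda(t)-n^{-1/4}\lambda(t)\cdot s\big\}=-Q_t(s)+O(n^{-1/4}\log^3n).
\]
Choose $c_{nt}$ so that $R_{nt}$ vanishes at the point $s_0\in S_{nt}$ that corresponds to $x_0$. The bounds above prove the first assertion.

The left side of the last display is at most $-2c|s|^2$ on all of $S_{nt}$, and $F_{nt}(s_0)\leq\sigma(t)|X_{nt}(s_0)|$. The second assertion now follows from \eqref{eq:osc} and Lemma~\ref{lem:gff}(i). The same proof, without the term $u$, applies to $\Lambda_n^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
(i) Summing $q$th moments over $j$, with $q>2$, we see from Lemma~\ref{lem:gff}(ii) that
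\[
\sup_j\,(1+|j|)^{-1}\big|\max_{S_K\cap C_j}X_K-m_K\big|
\]
has bounded moments. Apply the first assertion of Lemma~\ref{lem:embed} for $|s|\leq\log n$, and the second for $|s|>\log n$. This gives a variable $\Theta_0\geq1$ with bounded moments such that $F_{nt}(s)\leq\Theta_0(1+|s|)-2c|s|^2$ on $S_{nt}$. After enlarging $\Theta_0$, each of the four cells $C_j$ with $j\in\{-4,3\}^2$ contains a point where $F_{nt}\geq-\Theta_0$. The convex hull of these four points contains $[-3,3]^2$. So \eqref{eq:env} holds with $\Theta=\Theta_0+\Theta_0^2/(4c)$. For $\sigma(X_K-m_K)-Q$ the argument is the same, and Lemma~\ref{lem:embed} is not needed.

(ii) The maximum of $F(s)-a\cdot s$ is at least $\widehat F(0)\geq-\Theta$, which gives the first claim. Clearly $\widehat F\leq\Theta$. If $a\neq0$ is a supergradient at $s\in[-2,2]^d$, then $-\Theta\leq\widehat F(s-a/|a|)\leq\Theta-|a|$. For finite $S$, the point $(s,\widehat F(s))$ is a convex combination, with positive weights, of points $(s_i,F(s_i))$. These lie on the supporting plane, so
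\[
\Theta-c|s_i|^2\geq F(s_i)=\widehat F(s)+a\cdot(s_i-s)\geq-\Theta-2\Theta|s_i-s| .
\]
This gives $|s_i|\leq C\Theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Let $\chi_R\uparrow1$ be continuous cut-off functions, with $\chi_R(s)=1$ for $|s|\leq R$. Define $M_n^R(a)$ and $M^R(a)$ as the logarithms of the two sides of \eqref{eq:maxconv} for $\chi(s)=\chi_R(s)e^{-a\cdot s}$. Then $M_n^R(a)\xrightarrow{d}M^R(a)$, jointly in finitely many $a$, and $M^R(a)\uparrow M(a)$. Since $M_n^R(a)\leq\Theta_n+|a|^2/(4c)$, the limit $M(a)$ is finite. By Lemma~\ref{lem:loc}(ii),
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\p\big(M_n^R(a)\neq M_n(a)\big)=0 .
\]
So the finite-dimensional distributions of $M_n$ converge to those of $M$. By Skorokhod's representation we may assume almost sure convergence on a countable dense set of $a$. By convexity the convergence is then locally uniform.

We have $\Gamma\leq M(0)$, and $\Gamma>-\infty$ because the projection of $\Pi$ is dense. Thus $\Gamma$ is continuous, and
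\[
M(a)+a\cdot s\geq|a|+\min_{|s'-s|\leq1}\Gamma(s').
\]
If convex functions converge locally uniformly to a coercive limit, then their infima converge. Hence $\widehat F_n(s)=\inf_a\{M_n(a)+a\cdot s\}\to\Gamma(s)$ for each $s$, and by concavity this convergence is locally uniform. Additional random vectors can be carried along in every step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Let $t_n\to t$. Lemmas~\ref{lem:gff} and~\ref{lem:embed} give $F_{nt_n}\rightsquigarrow\Pi_t$, jointly with the integrals of $X_{nt_n}$. The projection of $\Pi_t$ is dense because $Z$ charges open sets. By Lemmas~\ref{lem:loc} and~\ref{lem:conv},
\begin{equation}
\label{eq:joint}
\big(M_n,\widehat F_{nt_n},X_{nt_n}(\phi)\big)\xrightarrow{d}\big(M,\Gamma_t,X(\phi)\big).
\end{equation}
This contains the first statement of (i). With $[s]$ the point of $S_{nt}$ whose square contains $s$, Lemma~\ref{lem:embed} gives
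\begin{equation}
\label{eq:gap}
\zeta_{nt}(s)=W_{nt}(s)-\sigma(t)X_{nt}(s),\qquad W_{nt}(s)=\widehat F_{nt}([s])+Q_t([s])-R_{nt}([s]).
\end{equation}
So $\zeta_{nt_n}(\phi)\xrightarrow{d}\zeta_t(\phi)$, jointly with \eqref{eq:joint}.

Now compare the base points $t$ and $t'=t+n^{-1/4}v$, for fixed $v\in\R^2$. Up to additive constants, $X_{nt'}(s)=X_{nt}(s+v)$ and
\[
\widehat F_{nt'}(s)=\widehat F_{nt}(s+v)+(H(t)v+o(1))\cdot s .
\]
Also $\zeta_{nt'}(s)=\zeta_{nt}(s+v)+o(1)$. Both base points lead to the same limit. Therefore $\zeta_t$ and the increments of $X$ are jointly stationary, which completes (iii), and
\begin{equation}
\label{eq:shear}
\big\{\Gamma_t(s+v)-\Gamma_t(v)+s^\top H(t)v\big\}_s\stackrel d=\big\{\Gamma_t(s)-\Gamma_t(0)\big\}_s .
\end{equation}
A concave function is differentiable almost everywhere. By \eqref{eq:shear} and Fubini's theorem, $\Gamma_t$ is almost surely differentiable at zero. Supergradients of converging concave functions converge at points where the limit is differentiable \citep[Theorem~24.5]{rock}. Since $n^{1/4}(\widehat\lambda_n(t)-\lambda(t))$ is a supergradient of $\widehat F_{nt}$ at zero, it converges in distribution to $\nabla\Gamma_t(0)$. It is bounded by $2\Theta_{nt}$, so all moments converge.

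For (ii), write $\sigma=\sigma(t)$ and $Q=Q_t$. Given $X$, the set $\Pi_t$ is Poisson with intensity
\[
e^{-\alpha Q(s)/\sigma}Z(\dd s)\;\sigma^{-1}e^{-\alpha y/\sigma}\dd y .
\]
Since $M(0)<\infty$, the first factor has finite total mass. Hence the highest point is unique, and its location has the stated law. Because $M$ is finite everywhere, $y+2|s|$ is bounded above on $\Pi_t$. So only finitely many points compete in the supremum $M(a)$ for $|a|\leq1$, and $M$ is affine near zero with gradient $-V_t$. The vector $n^{1/4}\{U_n(\lambda(t))-t\}$ maximizes $F_{nt}$, so its negative is a subgradient of $M_n$ at zero. It therefore converges to $V_t$, and it is bounded by $C\Theta_{nt}$.

Suppose that $\nabla\Gamma_t(0)$ were almost surely equal to a constant $a$. Then \eqref{eq:shear} would give $\nabla\Gamma_t(v)=a-H(t)v$ for almost all $v$, and the maximizer of $\Gamma_t$ would be deterministic. But $V_t$ maximizes $\Gamma_t$ and has full support. This completes (i).

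It remains to compute $\E Q(V_t)$. For $\beta>0$, let $M^\beta$ and $\Gamma^\beta$ be the maximum and the LCM of the points $(s,\sigma u-\beta Q(s))$, $(s,u)\in\eta$. Apply Lemmas~\ref{lem:gff}, \ref{lem:loc} and~\ref{lem:conv} to $\sigma(X_K-m_K)-\beta Q$, with $\theta=(\frac12,\frac12)$. The maxima are uniformly integrable and $\E\kappa=0$, so
\[
\E M^\beta=\lim_{K\to\infty}\Big(\E\max_{x\in\Z^2}\big\{\sigma h(x)-\beta Q(x/K)\big\}-\sigma m_K\Big).
\]
Now $\beta Q(x/K)=Q(x/K')$ for $K'=K/\sqrt\beta$, and $m_{K'}-m_K\to-\sqrt g\log\beta$. The same reasoning applies to the value of the LCM at zero. Hence
\begin{equation}
\label{eq:scale}
\E M^\beta-\E M^1=\E\Gamma^\beta(0)-\E\Gamma^1(0)=-\sigma\sqrt g\log\beta .
\end{equation}
On the other hand, $M^\beta\geq M^1-(\beta-1)Q(V_t)$. It follows that $\sigma\sqrt g\log\beta\leq(\beta-1)\E Q(V_t)$ for all $\beta>0$. Letting $\beta$ tend to one from both sides gives $\E Q(V_t)=\sigma\sqrt g$.
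\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Write $m=m_K$ and $\sigma=\sigma(t)$. In \eqref{eq:gap}, the supremum of $|W_{nt}|$ over $C_0$ has bounded moments by Lemmas~\ref{lem:embed} and~\ref{lem:loc}. By Lemma~\ref{lem:gff}(i), $\|X_{nt}(s)\|_q=O(\sqrt m)$ on $C_0$. For $y\geq-1$,
\[
\big|(1+y)^p-1-py-\tfrac12p(p-1)y^2\big|\leq C(|y|^3+|y|^{p+3}).
\]
Taking $y=\zeta_{nt}(s)/(\sigma m)$, we find, uniformly in $s\in C_0$,
\begin{equation}
\label{eq:expand}
\frac{A_n(t+n^{-1/4}s)^p-(\sigma m)^p}{p(\sigma m)^{p-1}}=\zeta_{nt}(s)+\frac{(p-1)\sigma}{2m}X_{nt}(s)^2+e_{nt}(s),
\qquad\|e_{nt}(s)\|_q=O(m^{-1/2}).
\end{equation}
Take $t=z_j$ and integrate against $w(z_j+n^{-1/4}s)$. Replacing this weight by $w(z_j)$ costs $o(1)$ in $L_q$. For the part $-\sigma X_{nt}$ of $\zeta_{nt}$ this holds because $\Var X_{nt}(\phi)\leq C\int\phi^2$ for $\phi$ supported in $C_0$. All other parts are bounded in $L_q$, uniformly in $s$.

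Since $X_{nt}(C_0)=0$, the variable $\zeta_{nt}(C_0)=W_{nt}(C_0)$ has bounded moments. By Lemma~\ref{lem:gff}(i), $\int_{C_0}X_{nt}^2$ has mean $g\log K+O(1)$ and bounded variance. As $g\log K/m\to\sqrt g/2$, both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dep}]
Define $A_n^*$ and $T^*_{nj}$ from $\Lambda_n^*$ in \eqref{eq:star}. Lemmas~\ref{lem:embed}, \ref{lem:loc} and~\ref{lem:lin} hold for $\Lambda_n^*$ with the same proofs. Let $E_l$ be the set of grid edges with $e^-\in n^{-1/4}C_l$, and let $\Xi_l=(\xi_e)_{e\in E_l}$. Then $|E_l|\leq CK^2$.

We start with a deterministic comparison. Let $f$ and $f'=f+\delta$ be functions on $B_N$, and let $x\in B_N$. Suppose that the LCM at $x$ of each of them is a convex combination of its values at points within distance $L\geq1$ of $x$. If $\widehat f(x)=\sum a_if(x_i)$ is such a combination, then
\[
(\widehat{f'}-f')(x)\geq(\widehat f-f)(x)+\sum a_i\delta(x_i)-\delta(x).
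\]
The last two terms cancel when $\delta$ is affine. By symmetry and a discrete Taylor expansion,
\begin{equation}
\label{eq:compare}
\big|(\widehat{f'}-f')(x)-(\widehat f-f)(x)\big|\leq CL^2\max|\partial^2\delta|,
\end{equation}
where the maximum is over all second differences within distance $2L$ of $x$. We apply this to the grid points whose squares meet $n^{-1/4}C_j$. By Lemma~\ref{lem:loc}(ii) we may take $L=CK\Theta$, where $\Theta$ is the larger of the variables $\Theta_{nz_j}$ for the two functions. Furthermore,
\[
|A^p-A'^p|/(p\,m_K^{p-1})\leq|A-A'|\,\{(A\vee A')/m_K\}^{p-1},
\]
and in our applications the last factor has bounded moments by \eqref{eq:gap}. So, by H\"older's inequality, it suffices to bound moments of $A-A'$.

First take $\delta=u$. By (H), $|\partial^2u|\leq CN^{-2}\osc u$ within distance $\varepsilon N$ of the support of $w$, for a small fixed $\varepsilon>0$. If $\Theta\leq n^{1/4}/C'$ with $C'$ large, then \eqref{eq:compare} gives
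\[
|A_n-A_n^*|\leq C\Theta^2n^{-1/2}\osc u .
\]
For larger $\Theta$ the same bound follows from $|A_n-A_n^*|\leq\osc u$. With \eqref{eq:osc} this proves the first inequality.

Next, resample $\Xi_l$, so that $\delta=P((\xi'-\xi)1_{E_l})$. Let $r=|j-l|$. For bounded $r$ the moment bound on $T^*_{nj}$ suffices, so let $r$ be large. On the lattice square of side $Kr/2$ centred at cell $j$, the function $\delta$ is harmonic. Its second differences are sums over $E_l$ of $\xi'_e-\xi_e$ times third differences of $G$. By \eqref{eq:mz}, at every point of that square,
\[
\|\partial^2\delta\|_q\leq CK(Kr)^{-3}=CK^{-2}r^{-3}.
\]
The second differences are themselves harmonic. By (H), their maximum over the concentric half of the square satisfies the same bound. On the event $\Theta\leq r/C'$, inequality \eqref{eq:compare} thus shows that the change in $T^*_{nj}$ has $L_2$-norm $O(r^{-3})$. The complementary event has probability $O(r^{-12})$. Since $\|T^*_{nj}\|_4=O(1)$, it also contributes $O(r^{-3})$.
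\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Take $s=0$ in \eqref{eq:gap} and \eqref{eq:expand}. By \eqref{eq:joint} and uniform integrability, $\E\zeta_{nt}(0)=\E W_{nt}(0)\to\mu(t)$, boundedly on the support of $w$. Also $\E X_{nt}(0)^2/m_K\to\sqrt g/2$. Integration over $t$ gives the expansion of $\E I_n$.

By Lemma~\ref{lem:dep}, we may replace $T_{nj}$ by $T_j=T^*_{nj}$ in $n^{-1/4}\sum_j(T_{nj}-\E T_{nj})$, at a cost of $O(n^{-1/4}\log n)$ in $L_2$. Let $\Delta(v)=C(1+|v|)^{-3}$, which is summable over $\Z^2$. Reveal the $\Xi_l$ one by one. The martingale increment of $T_j$ at step $l$ has $L_2$-norm at most $\Delta(j-l)$. Therefore
\begin{equation}
\label{eq:cov}
|\cov(T_j,T_{j+v})|\leq\sum_l\Delta(l)\Delta(l+v),
\end{equation}
and the right side is summable in $v$. With $j(t)=\lfloor n^{1/4}t\rfloor$,
\[
\Var\Big(n^{-1/4}\sum_jT_j\Big)=\int\sum_v\cov\big(T_{j(t)},T_{j(t)+v}\big)\,\dd t .
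\]
Use Lemma~\ref{lem:lin}, the convergence of $\zeta_{nt_n}$ for $t_n=z_{j(t)}$, and uniform integrability. They show that the covariance on the right tends to
\[
w(t)^2\sigma(t)^{2p-2}\cov\big(\zeta_t(C_0),\zeta_t(C_v)\big).
\]
By \eqref{eq:cov} and dominated convergence, the variance tends to $\int\sigma^{2p-2}\tau^2w^2$. Choosing $w$ with $w(t)\neq0$ also shows that $\tau^2(t)$ converges absolutely.

For an integer $L$, let $T_j^L$ be the conditional expectation of $T_j$ given the $\Xi_l$ with $|l-j|\leq L$. By the Efron--Stein inequality,
\[
\|T_j-T_j^L\|_2^2\leq\varepsilon_L^2=\sum_{|v|>L}\Delta(v)^2 .
\]
Resampling $\Xi_l$ changes $T_j-T_j^L$ by at most $2\min\{\Delta(j-l),\varepsilon_L\}$ in $L_2$. As in \eqref{eq:cov},
\[
\Var\Big(n^{-1/4}\sum_j(T_j-T_j^L)\Big)\leq C\Big(\sum_v\min\{\Delta(v),\varepsilon_L\}\Big)^2 ,
\]
which tends to zero as $L\to\infty$, uniformly in $n$. For fixed $L$, the $T_j^L$ form a $2L$-dependent field with bounded third moments. Their centred sum, times $n^{-1/4}$, is asymptotically normal along any subsequence on which its variance converges \citep{cs}. Letting $L\to\infty$ proves the central limit theorem.

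Finally we show that $\tau^2(t)>0$. Given $X$, each $\zeta_t(C_j)$ is an increasing function of the Poisson process $\eta$. By the Harris--FKG inequality \citep[Theorem~20.4]{lastp}, their conditional covariances are nonnegative. The field $X$ is determined by its increments, and these are jointly stationary with $\zeta_t$. Hence
\[
\tau^2(t)=\lim_{L\to\infty}L^{-2}\Var\Big(\sum_{j\in\{1,\ldots,L\}^2}\zeta_t(C_j)\Big)\geq\E\Var\big(\Gamma_t(C_0)\mid X\big).
\]
Since $Z$ charges open sets, for every $y$ there is positive conditional probability that $\Pi_t$ has a point above level $y$ in each of the cells $C_j$, $j\in\{-4,3\}^2$. In that case $\Gamma_t(C_0)\geq y$. So the conditional law of the finite variable $\Gamma_t(C_0)$ has unbounded support, and its variance is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:high}]
Let $\beta_n=\sigma N^{-1}k^{-d/2}$. Up to a constant, $\Lambda_n=\Lambda+P_Nb+\beta_nP_N\gamma$, where now $|b_e|\leq CN^{-3}$ and the $\gamma_e$ are i.i.d.\ standard normal. Extend $\gamma$ to all edges of $\Z^d$. Then $h=P\gamma$ is the stationary free field with covariance $G$, and $u=P_N\gamma-h$ is harmonic in the interior of $B_N$. By \eqref{eq:flow}, both $\osc u$ and $\max_{B_N}|h|$ are $O_p(\sqrt{\log n})$.

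To bound $v=P_Nb$, extend $v$ and $b$ by reflection in the faces of the unit cube to the concentric box of side $3N$. Put $b=0$ on the edges that cross these faces and outside the larger box. The normal equations give $\partial^*\partial v=\partial^*b$ in the interior of the larger box, so $v-Pb$ is harmonic there. Both $\partial v$ and $\partial Pb$ are obtained from $b$ by orthogonal projection, so the mean square of $\partial(v-Pb)$ over that box is $O(N^{-6})$. By (H), $|\partial(v-Pb)|=O(N^{-3})$ on $B_N$. Also $|Pb|\leq CN\max|b|$, by the bound on the differences of $G$. Thus $\osc v=O(N^{-2})=o(r_n^2)$.

Put $K=Nr_n$. Define $\ell_K$ by $K^d\,\p(h(0)>\ell_K)=1$, and let $a_K=g_d/\ell_K$. Since $2d\log K\sim\log n$, we have $a_K\sim\sqrt{g_d/\log n}$, and hence $\beta_na_K\sim r_n^2$. On $r_n^{-1}(\mathcal G_n-t)$, define
\[
\tilde X_n(s)=\frac{h(\lfloor Nt+Ks\rfloor)-\ell_K}{a_K},\qquad
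F_n(s)=r_n^{-2}\big\{\Lambda_n(t+r_ns)-r_n\lambda(t)\cdot s\big\}-c_n .
\]
By (H), the oscillation of $r_n^{-2}\beta_nu$ over $|s|\leq\log n$ is $O_p(r_n\log^2n)$. As in the proof of Lemma~\ref{lem:embed}, a suitable choice of $c_n$ gives
\[
F_n(s)=(1+o(1))\tilde X_n(s)-Q_t(s)+o_p(1),\qquad\text{uniformly for }|s|\leq\log n,
\]
and $F_n(s)\leq O_p(\log n)-2c|s|^2$ everywhere.

By Theorem~1 of \citet{cch}, the points $(s,\tilde X_n(s))$ with $s\in[0,1]^d$ converge to a Poisson process with intensity $\dd s\,e^{-u}\dd u$, vaguely on $[0,1]^d\times(-\infty,\infty]$. By stationarity and a change of $K$, the same holds on every cube. So $F_n\rightsquigarrow\Pi$, where $\Pi$ is the point set that defines $\Gamma_t^\circ$.

For $y\geq0$ the Gaussian tail satisfies $\p(h(0)>\ell_K+a_Ky)\leq K^{-d}e^{-y}$. Hence the maximum of $\tilde X_n$ over any unit cell exceeds $y$ with probability at most $Ce^{-y}$. A union bound gives $\tilde X_n(s)\leq O_p(1)(1+|s|)$, uniformly in $s$. By the Poisson convergence, the maxima over the cells with $j\in\{-4,3\}^d$ are also bounded below in probability. As in Lemma~\ref{lem:loc}(i), we obtain \eqref{eq:env} with $\Theta_n=O_p(1)$, and Lemma~\ref{lem:conv} applies.

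All this remains true with $t$ replaced by $t+r_nv'$, for fixed $v'\in\R^d$, so \eqref{eq:shear} holds for $\Gamma^\circ_t$. The convergence of the supergradients and of the maximizers, and the nondegeneracy of $\nabla\Gamma^\circ_t(0)$, now follow as in the proof of Theorem~\ref{th:local}. The set $\Pi$ is Poisson with intensity $e^{-Q_t(s)}\dd s\,e^{-y}\dd y$. The location of its highest point therefore has density proportional to $e^{-Q_t}$, which is that of $N(0,H(t)^{-1})$.
\end{proof}

\end{document}
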